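\documentclass[10pt]{article}
\usepackage[a4paper,total={5.8in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ham}{\mathscr{H}}
\newcommand{\Zer}{\mathscr{Z}}
\newcommand{\Zreg}{\mathscr{Z}_{\mathrm{reg}}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
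\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\Div}{div}

\title{Limits of Stationary Second-order Mean Field Games:\\ a Sonnenschein--Mantel--Debreu Theorem in\\ Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osborne and Smears showed that stationary second-order mean field games whose Hamiltonians share a Lipschitz constant and converge uniformly have partial differential inclusions as their limits. We determine the limits that arise without these two restrictions. We fix a bounded Lipschitz domain of dimension $d\geq3$, homogeneous Dirichlet conditions, the viscosity, and a nonnegative nonzero source in $L^2$. The equilibrium densities for a convex Lipschitz Hamiltonian $H$ and a coupling $F$ solve $0\in\partial J_H(m)+F[m]$, where $J_H(m)$ is the least control cost of producing $m$. We prove that the proper Mosco limits in $L^2$ of the functionals $J_H$ are exactly the proper convex lower semicontinuous functionals on the nonnegative cone. Hamiltonians of the form $L|p|+v(x)\cdot p-V(x)$ suffice, as do their smooth regularizations. The densities converge for every continuous strongly monotone coupling. If the limit functional has precompact domain, they converge up to subsequences for every continuous coupling. As consequences, we characterize the pointwise limits of the equilibrium maps $g\mapsto m$ for $F[m]=m-g$, and we show that for the single coupling $F[m]=-m$ the set of equilibrium densities can approximate any nonempty compact set of nonnegative functions in $L^2$. For $d=2$ the closure theorem holds in Hilbert spaces into which $L^2$ embeds compactly and densely. For $d=1$ it fails in $L^2$.
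\end{abstract}

\section{Introduction}\label{sec:intro}

Mean field games (MFG) describe the Nash equilibria of large populations of players, each of whom solves a control problem whose cost depends on the distribution of the others. The theory is due to Lasry \& Lions~\cite{LL} and to Huang, Malham\'e \& Caines~\cite{HMC}. In the standard models, an equilibrium solves a Hamilton--Jacobi--Bellman (HJB) equation for the value function together with a Kolmogorov--Fokker--Planck (KFP) equation for the density. The control problem enters this system through the Hamiltonian, and the interaction enters through the coupling.

If optimal controls are not unique, the Hamiltonian may be nondifferentiable. Osborne \& Smears~\cite{OS24} treated this case by replacing the KFP equation with a partial differential inclusion (PDI); see~\cite{DMS} for an earlier minimal-time model and~\cite{OSrates,SS} for later developments. In~\cite{OS25} they showed that such inclusions are limits of classical MFG systems. Specifically, if convex differentiable Hamiltonians have a common Lipschitz constant and converge uniformly, then subsequences of the solutions converge to solutions of a PDI. It is natural to ask what the limits are when the Hamiltonians may vary freely. This amounts to asking which properties of equilibria, among those that pass to limits, hold for \emph{every} Hamiltonian.

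One such property is the inequality behind the uniqueness theorem of Lasry and Lions and behind the convergence rate of~\cite[Theorem~4.3]{OS25}. It comes from convexity. One might expect further properties, because the players move along continuous paths, use Markov feedback controls, and are subject to a fixed nondegenerate noise. The literature contains many examples of nonuniqueness~\cite{BF,BC,Cirant,OS25}, as well as uniqueness criteria that use special structure of the Hamiltonian~\cite{GM}. To our knowledge, it contains no characterization of the behaviour that is possible.

Such characterizations exist in two other fields, and they are the models for this work. In general equilibrium theory, the theorems of Sonnenschein, Mantel and Debreu~\cite{Son,Man,Deb} show that aggregate excess demand has essentially no properties besides the obvious ones. Mas-Colell~\cite{MC} showed that the set of equilibrium prices is likewise arbitrary. In the theory of composites, Mosco~\cite{Mosco} studied nonlocal limits of diffusion energies. Camar-Eddine \& Seppecher~\cite{CS02,CS03} then determined the closures of the sets of diffusion and of elasticity functionals in three dimensions, using thin high-contrast fibres. Those results concern quadratic energies, and in the scalar case the limits retain the Markov property. Our functionals are not quadratic, and the diffusion coefficient is fixed.

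\subsection{Variational inequalities and a heuristic derivation}

We work with the model problem of~\cite{OS25},
\begin{equation}\label{eq:mfg}
\begin{aligned}
-\nu\Delta u+H(x,\nabla u)&=F[m]&&\text{in }\Omega,\\
-\nu\Delta m-G&\in\Div\big(m\,\partial_pH(x,\nabla u)\big)&&\text{in }\Omega,\\
u=m&=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
Let $J_H(m)$ be the least running cost of a feedback control that produces the density $m$. The functional $J_H$ is convex, and the densities that solve~\eqref{eq:mfg} are the solutions of the variational inequality
\begin{equation}\label{eq:VI}
J(m)<\infty,\qquad J(m')-J(m)+\langle F[m],m'-m\rangle\geq0\quad\text{for all }m',
\end{equation}
with $J=J_H$. Our question is which functionals $J$ can be approximated by functionals $J_H$.

The essential case is that of a functional whose domain is the convex hull of given densities $m_1,\dots,m_N$. The population must then be able to produce each $m_i$, but unable to produce, say, $m_1$ in one half of $\Omega$ and $m_2$ in the other half. This is a nonlocal constraint, and it has to be imposed on players who choose their controls independently at every point.

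An electrical analogy suggests how to do it. Write $m=\mu\rho$, where $\mu$ is a positive weight. A gradient drift turns the KFP equation into a conduction equation for the potential $\rho$, with conductivity $\nu\mu$, so a region where $\mu$ is small acts as an insulator. Fast incompressible stirring makes any open set act as a perfect conductor, without changing $\mu$. A control of speed $L$ acts as an electromotive force, which is significant only across resistors of length at least of order $\nu/L$.

Now divide most of $\Omega$ into small insulated conducting cubes, on which $\mu=\sum_im_i$. Join each cube to $N$ common terminals by very short resistors, with conductances proportional to the values of $m_1,\dots,m_N$ on the cube. If the terminals have potentials $t_1,\dots,t_N$, then Kirchhoff's law gives $m\approx\sum_it_im_i$ on every cube. Longer resistors between the terminals let the players choose the $t_i$, and nothing else. This network is in general not planar, which explains the role of the dimension.

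\subsection{Contributions of this work}

Let $d\geq3$, and fix a bounded Lipschitz domain $\Omega\subset\R^d$, a viscosity $\nu>0$, and a nonnegative nonzero $G\in L^2(\Omega)$. Our main result, Theorem~\ref{thm:closure}, states that the proper Mosco limits in $L^2(\Omega)$ of the functionals $J_H$ are \emph{all} the proper convex lower semicontinuous functionals whose domains consist of nonnegative functions. It is enough to use the Hamiltonians of Zermelo's navigation problem,
\begin{equation}\label{eq:zermelo}
H(x,p)=L|p|+v(x)\cdot p-V(x),\qquad L>0,\quad v\in C_c^\infty(\Omega;\R^d),\quad V\in C_c^\infty(\Omega),
\end{equation}
or smooth regularizations of them. In particular, the closure does not depend on $\nu$ or $G$, and it retains no trace of locality. The result follows from the stronger approximation statement in Theorem~\ref{thm:graph}.

Theorem~\ref{thm:equilibria} transfers this result to equilibria. One sequence of Hamiltonians, independent of the coupling, gives convergence of the densities to the solution of~\eqref{eq:VI} for every continuous strongly monotone $F$. If $J$ has precompact domain, it gives convergence of subsequences for every continuous $F$. We draw three consequences.
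\begin{itemize}
\item For $F[m]=m-g$, the pointwise limits of the equilibrium maps $g\mapsto m$ are exactly the nonexpansive gradients of convex functions that take nonnegative values (Corollary~\ref{cor:response}).
\item For $F[m]=-m$, the set of all equilibrium densities can be made arbitrarily close to any nonempty compact set of nonnegative functions in $L^2(\Omega)$ (Corollary~\ref{cor:sets}).
\item For any continuous coupling, a cyclic inequality is necessary for finitely many given densities to be approximated by equilibria of the same game, and its strict form is sufficient (Corollary~\ref{cor:afriat}).
\end{itemize}

These are approximation results for the densities. We do not claim that the value functions converge, and the Lipschitz constants of the Hamiltonians must in general diverge. For $d=2$ we prove the closure theorem in weaker norms, which are suited to smoothing couplings. Whether it holds in $L^2(\Omega)$ for $d=2$ is left open. For $d=1$ it is false in $L^2(\Omega)$.

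Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:weak} derives~\eqref{eq:VI}. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:prelim} constructs perfect conductors, which are used in Section~\ref{sec:proofgraph} to prove Theorem~\ref{thm:graph}. The other main results are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} contains examples of limits and two obstructions.

\section{Setting and Notation}\label{sec:setting}

Throughout, $\Omega\subset\R^d$ is a bounded connected open set with Lipschitz boundary, $\nu>0$, and $G\in L^2(\Omega)$ is nonnegative with $\bar G\coloneqq\int_\Omega G\dx>0$. Functions in $H^1_0(\Omega)$ are extended by zero to $\R^d$. We write $L^2_+(\Omega)$ for the cone of nonnegative functions in $L^2(\Omega)$.

Let $\X$ be a real Hilbert space in which $L^2(\Omega)$ is continuously and densely embedded. Then $\X$ is separable, and $\X^*$ is identified with a subspace of $L^2(\Omega)$, so that $\langle g,m\rangle=\int_\Omega gm\dx$ for $g\in\X^*$ and $m\in L^2(\Omega)$. Let $\X_+$ be the closure of $L^2_+(\Omega)$ in $\X$. A \emph{coupling} is a continuous map $F\colon\X\to\X^*$. The main case is $\X=L^2(\Omega)$, which admits local couplings. Another is the dual of $H^s(\Omega)$ with $s>0$, which admits integral operators with smooth kernels. We use two hypotheses, and state each time which are needed.
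\begin{enumerate}[label=(H\arabic*)]
\item\label{H:dim} Either $d\geq3$, or $d=2$ and the embedding of $L^2(\Omega)$ in $\X$ is compact.
\item\label{H:mono} There is $c_F>0$ such that $\langle F[m]-F[m'],m-m'\rangle\geq c_F\norm{m-m'}_\X^2$ for all $m,m'\in\X$.
\end{enumerate}

Let $\Ham$ be the set of continuous functions $H\colon\overline\Omega\times\R^d\to\R$ that are convex in $p$ and satisfy $|H(x,p)-H(x,p')|\leq L_H|p-p'|$ for some constant $L_H>0$. The convex conjugate $H^*(x,b)\coloneqq\sup_p\{b\cdot p-H(x,p)\}$ is bounded below, and is infinite for $|b|>L_H$. For $u\in H^1_0(\Omega)$, let $D_pH[u]$ be the set of measurable fields $b$ with $b(x)\in\partial_pH(x,\nabla u(x))$ a.e. We denote by $\Zer\subset\Ham$ the set of Hamiltonians~\eqref{eq:zermelo}. Replacing $|p|$ by $(\lambda^2+|p|^2)^{1/2}$ with $\lambda>0$ gives a set $\Zreg\subset\Ham$ of smooth strictly convex Hamiltonians, for which~\eqref{eq:mfg} is a classical MFG system.

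We use the following standard facts; see~\cite[Section~4]{OS24} and~\cite[Section~5]{OS25}. For $b\in L^\infty(\Omega;\R^d)$, the operator $-\nu\Delta+b\cdot\nabla$ and its adjoint are isomorphisms from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$. The norms of their inverses are bounded in terms of $\Omega$, $\nu$ and $\norm{b}_{L^\infty}$. In particular, there is a unique $m=M[b]\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:kfp}
\int_\Omega(\nu\nabla m+mb)\cdot\nabla\phi\dx=\int_\Omega G\phi\dx\qquad\forall\phi\in H^1_0(\Omega).
\end{equation}
It is positive a.e., by the comparison principle and the weak Harnack inequality~\cite[Theorem~8.18]{GT}. For $H\in\Ham$ and $g\in L^2(\Omega)$, there is a unique $u=U[g]\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:hjb}
\int_\Omega\nu\nabla u\cdot\nabla\phi+H(x,\nabla u)\phi\dx=\int_\Omega g\phi\dx\qquad\forall\phi\in H^1_0(\Omega),
\end{equation}
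and $D_pH[u]$ is nonempty.

A functional $J\colon\X\to\R\cup\{+\infty\}$ is \emph{proper} if $\dom J\coloneqq\{J<\infty\}$ is nonempty. A sequence $J_n$ converges to $J$ \emph{in the sense of Mosco} if
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} $J(m)\leq\liminf_nJ_n(m_n)$ whenever $m_n\rightharpoonup m$ in $\X$;
\item\label{M2} for each $m\in\X$ there are $m_n\to m$ in $\X$ with $J_n(m_n)\to J(m)$.
\end{enumerate}
Similarly, for closed subspaces of $H^1_0(\Omega)$ we write $\V_n\to\V$ if every weak cluster point of a bounded sequence $\phi_n\in\V_n$ lies in $\V$, and every element of $\V$ is the strong limit of such a sequence. The Hausdorff distance is denoted by $\haus$, and the set of probability vectors in $\R^N$ by $\Delta_N$.

\section{Weak formulation and the variational inequality}\label{sec:weak}

\begin{definition}[Weak solution~\cite{OS24}]
A pair $(u,m)\in H^1_0(\Omega)\times H^1_0(\Omega)$ is a weak solution of~\eqref{eq:mfg} if $u=U[F[m]]$ and $m=M[b]$ for some $b\in D_pH[u]$. The set of densities of weak solutions is denoted by $\mathcal S(H,F)$.
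\end{definition}

For $H\in\Ham$ and $m\in\X$, define the control cost and its graph by
\begin{gather*}
J_H(m)\coloneqq\inf\Big\{\int_\Omega mH^*(x,b)\dx:\ b\in L^\infty(\Omega;\R^d),\ M[b]=m\Big\},\\
\mathcal G_H\coloneqq\{(m,J_H(m)):m\in\dom J_H\}\subset\X_+\times\R,
\end{gather*}
where $\inf\emptyset=+\infty$. The next proposition is a version of the well-known description of equilibria by occupation measures; compare~\cite{LL,DLT,GHZZ}.

\begin{proposition}\label{prop:VI}
Let $H\in\Ham$ and let $F$ be a coupling.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The functional $J_H$ is proper and convex, its sublevel sets are compact in $\X$, and its domain is bounded in $H^1_0(\Omega)$. The infimum is attained whenever it is finite.
\item The set $\mathcal S(H,F)$ is the set of solutions of~\eqref{eq:VI} with $J=J_H$. Each weak solution satisfies $\int_\Omega Gu\dx=J_H(m)+\langle F[m],m\rangle$.
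\item Let $\mathcal R(m)$ be the set of minimizers of $J_H+\langle F[m],\cdot\rangle$. If $B\subset\X$ is nonempty, closed and convex, and $\mathcal R(m)\subset B$ for all $m\in B$, then $B$ meets $\mathcal S(H,F)$. In particular, $\mathcal S(H,F)\neq\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal P_H$ be the set of pairs $(m,q)\in H^1_0(\Omega)\times L^2(\Omega;\R^d)$ with $|q|\leq L_Hm$ and $-\Div(\nu\nabla m+q)=G$. Its elements are the pairs $(M[b],M[b]b)$ with $|b|\leq L_H$. It is convex, closed and bounded, hence weakly compact. Monotone convergence, applied along a countable dense set of values of $p$, gives
\begin{equation}\label{eq:localcost}
\int_\Omega mH^*(x,q/m)\dx=\sup_{\xi\in L^\infty(\Omega;\R^d)}\int_\Omega q\cdot\xi-mH(x,\xi)\dx\qquad\text{on }\mathcal P_H.
\end{equation}
This functional is therefore convex and weakly lower semicontinuous. Since $H^1_0(\Omega)$ embeds compactly in $\X$, we obtain (i), apart from properness.

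Let $u=U[g]$ and $m=M[b]$. Testing~\eqref{eq:hjb} with $m$ and~\eqref{eq:kfp} with $u$ gives
\[
\int_\Omega m\big(H^*(x,b)+g\big)\dx-\int_\Omega Gu\dx=\int_\Omega m\big(H^*(x,b)+H(x,\nabla u)-b\cdot\nabla u\big)\dx .
\]
The right-hand side is nonnegative, and it vanishes exactly when $b\in D_pH[u]$. Hence $J_H$ is proper, the minimum of $J_H+\langle g,\cdot\rangle$ equals $\int_\Omega Gu\dx$, and the minimizers are the functions $M[b]$ with $b\in D_pH[u]$. Taking $g=F[m]$ proves (ii).

By (i), the map $\mathcal R$ has nonempty compact convex values and a closed graph. Kakutani's fixed point theorem on the nonempty compact convex set $B\cap\overline{\dom J_H}$ gives (iii).
\end{proof}

For $H$ as in~\eqref{eq:zermelo}, we have $H^*(x,b)=V(x)$ if $|b-v(x)|\leq L$, and $H^*(x,b)=+\infty$ otherwise. Therefore
\begin{equation}\label{eq:graphZ}
\mathcal G_H=\Big\{\Big(m,\int_\Omega Vm\dx\Big):\ m=M[v+\beta],\ \norm{\beta}_{L^\infty}\leq L\Big\}.
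\end{equation}
If $H,H'\in\Ham$ and $|H-H'|\leq\omega$ everywhere, then their conjugates have the same domain and differ there by at most $\omega$. Thus
\begin{equation}\label{eq:reg}
\dom J_H=\dom J_{H'},\qquad|J_H(m)-J_{H'}(m)|\leq\omega\norm{m}_{L^1(\Omega)}\quad\forall m\in\dom J_H.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The closure theorem}

The first result says that the set of attainable densities and their costs can be prescribed, subject only to convexity and positivity.

\begin{theorem}[Approximation of compact convex sets]\label{thm:graph}
Assume~\ref{H:dim}. Let $\mathcal K\subset\X_+\times\R$ be nonempty, compact and convex, and let $\eta>0$. Then each of the classes $\Zer$ and $\Zreg$ contains a Hamiltonian $H$ with $\haus(\mathcal G_H,\mathcal K)<\eta$ in $\X\times\R$.
\end{theorem}

\begin{theorem}[Closure of the class of control costs]\label{thm:closure}
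Assume~\ref{H:dim}, and let $J\colon\X\to\R\cup\{+\infty\}$ be proper. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $J$ is the Mosco limit of a sequence $J_{H_n}$ with $H_n\in\Ham$.
\item $J$ is convex and lower semicontinuous, and $\dom J\subset\X_+$.
\end{enumerate}
If they hold, the $H_n$ can be taken in $\Zer$, and they can also be taken in $\Zreg$.
\end{theorem}

\begin{theorem}[Convergence of equilibria]\label{thm:equilibria}
Assume~\ref{H:dim}, and let $J$ be proper and satisfy~\textup{(b)}. The sequence $H_n$ in Theorem~\ref{thm:closure} can be chosen, in either class, so that the following hold for every coupling $F$ and all weak solutions $(u_n,m_n)$ of~\eqref{eq:mfg} with $H=H_n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m_n\to m$ in $\X$ along a subsequence, then $m$ solves~\eqref{eq:VI}, and along that subsequence $\int_\Omega Gu_n\dx\to J(m)+\langle F[m],m\rangle$.
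\item If $\dom J$ is precompact in $\X$, then so is $\{m_n\}_{n\in\mathbb N}$.
\item If $F$ satisfies~\ref{H:mono}, then~\eqref{eq:VI} has a unique solution $m$, and $m_n\to m$ in $\X$.
\end{enumerate}
\end{theorem}

\subsection{Consequences for equilibria}

Let $\X=L^2(\Omega)$. For $g\in L^2(\Omega)$, the problem~\eqref{eq:mfg} with $F[m]=m-g$ has a unique equilibrium density, which we denote by $S_H(g)$. The map $S_H$ describes how a congested population responds to the reward $g$. The following is our analogue of the Sonnenschein--Mantel--Debreu theorem.

\begin{corollary}[Equilibrium maps]\label{cor:response}
Let $d\geq3$. A map $S\colon L^2(\Omega)\to L^2(\Omega)$ is the pointwise limit in norm of a sequence $S_{H_n}$ with $H_n\in\Ham$ if and only if it takes values in $L^2_+(\Omega)$, is nonexpansive, and is the gradient of a convex function. The $H_n$ can be taken in $\Zer$ or in $\Zreg$.
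\end{corollary}

Without monotonicity, the whole solution set can be prescribed approximately, even when the coupling is fixed and local. This is an analogue of the theorem of~\cite{MC}.

\begin{corollary}[Solution sets]\label{cor:sets}
Assume~\ref{H:dim}, and let $F=-\mathcal F'$, where $\mathcal F\in C^1(\X)$ is strongly convex. For instance, let $d\geq3$, $\X=L^2(\Omega)$ and $F[m]=-m$. For every nonempty compact set $\mathcal C\subset\X_+$ and every $\eta>0$, each of $\Zer$ and $\Zreg$ contains a Hamiltonian $H$ with $\haus(\mathcal S(H,F),\mathcal C)<\eta$.
\end{corollary}

For general couplings we obtain a result in the spirit of Afriat's theorem~\cite{Afriat}. A \emph{cycle} is a list of $l\geq2$ distinct indices $i_1,\dots,i_l$, with the convention $i_{l+1}=i_1$.

\begin{corollary}[Coexistence of equilibria]\label{cor:afriat}
Assume~\ref{H:dim}. Let $F$ be a coupling and let $m_1,\dots,m_N\in\X_+$. If there are $H_n\in\Ham$ with $\dist(m_i,\mathcal S(H_n,F))\to0$ for every $i$, then
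\begin{equation}\label{eq:cycle}
\sum_{k=1}^{l}\langle F[m_{i_k}],m_{i_{k+1}}-m_{i_k}\rangle\geq0\qquad\text{for every cycle.}
\end{equation}
Conversely, if all the inequalities~\eqref{eq:cycle} are strict, then such a sequence exists in $\Zer$ and in $\Zreg$.
\end{corollary}

\section{Preliminary results}\label{sec:prelim}

In this section $d\geq2$ and $L>0$ are fixed. A \emph{control} is a measurable vector field $\beta$ on $\Omega$ with $|\beta|\leq L$. A \emph{weight} is a measurable function $\mu$ that lies between two positive constants. A \emph{stirring field} is a divergence-free field $j\in C_c^\infty(\Omega;\R^d)$.

We call a closed subspace $\V\subset H^1_0(\Omega)$ \emph{admissible} if $\Theta(\phi)\in\V$ for all $\phi\in\V$ and all Lipschitz, piecewise $C^1$ functions $\Theta$ with $\Theta(0)=0$. By the chain rule, the spaces
\[
\V(E)\coloneqq\{\phi\in H^1_0(\Omega):\nabla\phi=0\text{ a.e.\ in }E\},\qquad
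\mathcal I(j)\coloneqq\{\phi\in H^1_0(\Omega):j\cdot\nabla\phi=0\text{ a.e.}\}
\]
are admissible for every open set $E\subset\Omega$ and every stirring field $j$. We consider the problem of finding $\rho\in\V$ such that
\begin{equation}\label{eq:rho}
\int_\Omega\mu(\nu\nabla\rho+\rho\beta)\cdot\nabla\phi+\rho\,j\cdot\nabla\phi\dx=\int_\Omega G\phi\dx\qquad\forall\phi\in\V.
\end{equation}
The first lemma uses the logarithmic estimate for noncoercive equations, as in~\cite{Droniou}. What matters here is that the bound does not depend on $j$ or $\V$.

\begin{lemma}\label{lem:apriori}
If $\V$ is admissible, then~\eqref{eq:rho} has a unique solution $\rho[\V,\mu,j,\beta]$. Its $H^1$-norm is bounded in terms of $\Omega$, $\nu$, $G$, $L$ and the two bounds on $\mu$ only.
\end{lemma}

\begin{proof}
Let $\rho$ be a solution. If $\phi=\Theta(\rho)$, then $\rho\nabla\phi$ is a gradient, so the term containing $j$ vanishes. Taking $\phi=\rho/(1+|\rho|)$ and writing $w=\log(1+|\rho|)$, we obtain
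\[
\nu\int_\Omega\mu|\nabla w|^2\dx\leq L\int_\Omega\mu|\nabla w|\dx+\bar G.
\]
Hence $\norm{w}_{H^1}\leq C$, and $|\{|\rho|>k\}|\leq C/\log^2(1+k)$ for $k>0$. Fix $s>2$ such that $H^1_0(\Omega)\subset L^s(\Omega)$. Taking $\phi=\rho$ gives
\[
\norm{\rho}_{H^1}\leq C(1+\norm{\rho}_{L^2})\leq C\big(1+k+|\{|\rho|>k\}|^{\frac12-\frac1s}\norm{\rho}_{H^1}\big).
\]
Choosing $k$ large yields the bound. The same bound applies to every multiple of a solution of the homogeneous problem, so such a solution is zero. The bilinear form is coercive up to the term containing $\beta$, which is compact. Existence follows from the Fredholm alternative.
\end{proof}

Part (ii) of the next lemma is an instance of the principle that a strong incompressible drift selects its first integrals; see~\cite{BHN}.

\begin{lemma}\label{lem:limits}
The following limits hold in $L^2(\Omega)$, uniformly over all controls $\beta$.
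\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\V_n\to\V$, all these spaces being admissible, and let $\mu_n\to\mu$ a.e.\ be weights with common bounds. Put $\rho_n=\rho[\V_n,\mu_n,0,\beta]$ and $\rho=\rho[\V,\mu,0,\beta]$. Then $\rho_n\to\rho$ and $\mu_n\rho_n\to\mu\rho$.
\item For every weight $\mu$ and stirring field $j$, we have $\rho[H^1_0(\Omega),\mu,nj,\beta]\to\rho[\mathcal I(j),\mu,0,\beta]$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\beta_n\rightharpoonup^*\beta$ be controls. By Lemma~\ref{lem:apriori}, a subsequence of $\rho_n\coloneqq\rho[\V_n,\mu_n,0,\beta_n]$ converges weakly in $H^1_0(\Omega)$ and strongly in $L^2(\Omega)$ to some $\rho\in\V$. Then $\nu\nabla\rho_n+\rho_n\beta_n\rightharpoonup\nu\nabla\rho+\rho\beta$ in $L^2$. Given $\phi\in\V$, choose $\phi_n\in\V_n$ converging strongly to $\phi$, so that $\mu_n\nabla\phi_n\to\mu\nabla\phi$ in $L^2$. Passing to the limit shows that $\rho=\rho[\V,\mu,0,\beta]$. Hence the whole sequence converges, and $\mu_n\rho_n\to\mu\rho$ as well. The same argument shows that $\rho[\V,\mu,0,\beta_n]$ has the same limit. Every sequence of controls has a weakly-$*$ convergent subsequence, so the convergence is uniform.

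(ii) We argue in the same way with $\rho_n\coloneqq\rho[H^1_0(\Omega),\mu,nj,\beta_n]$. Dividing the equation by $n$ shows that any weak limit $\rho$ satisfies $j\cdot\nabla\rho=\Div(\rho j)=0$. For $\phi\in\mathcal I(j)$ the stirring term vanishes, so $\rho=\rho[\mathcal I(j),\mu,0,\beta]$.
\end{proof}

\begin{lemma}[Perfect conductors]\label{lem:stir}
For every open set $E\subset\Omega$ there are stirring fields $j_n$ with $\mathcal I(j_n)\to\V(E)$.
\end{lemma}

\begin{proof}
Since $d\geq2$, there are skew-symmetric matrices $\Sigma_1,\Sigma_2$ with $\ker\Sigma_1\cap\ker\Sigma_2=\{0\}$. For $0<r<r'$, consider
\[
j(x)=\zeta_1(|x|)\Sigma_1x+\zeta_2(|x|)\Sigma_2x,
\]
where $\zeta_1$ and $\zeta_2$ are smooth, positive on $(r/2,r)$ and $(r,r')$ respectively, and zero elsewhere. This field is divergence-free. Suppose that $\phi$ is of class $H^1$ and $j\cdot\nabla\phi=0$. Then $\phi$ is invariant under the rotations $e^{t\Sigma_1}$ in the inner shell, and under the rotations $e^{t\Sigma_2}$ in the outer shell. Its trace on $\partial B_r(0)$ is therefore invariant under both groups, and so is the vector
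\[
\int_{B_r(0)}\nabla\phi\dx=\frac1r\int_{\partial B_r(0)}\phi(x)\,x\,\mathrm dS.
\]
This vector lies in both kernels, so it is zero.

By Vitali's covering theorem, there are finitely many disjoint closed balls in $E$, of radii less than $1/n$, that cover $E$ up to a set of measure less than $1/n$. Let $j_n$ be the sum of the corresponding translated fields, with each $r'$ so close to $r$ that the supports are disjoint and contained in $E$. Then $\V(E)\subset\mathcal I(j_n)$. If $\phi_n\in\mathcal I(j_n)$ is bounded in $H^1_0(\Omega)$, then $\nabla\phi_n$ has mean zero on each ball. Thus, for $\psi\in C_c^\infty(E)$,
\[
\Big|\int_E\psi\nabla\phi_n\dx\Big|\leq n^{-1}\norm{\nabla\psi}_{L^\infty}\norm{\nabla\phi_n}_{L^1}+n^{-1/2}\norm{\psi}_{L^\infty}\norm{\nabla\phi_n}_{L^2}\to0.
\]
Every weak cluster point of $\phi_n$ therefore lies in $\V(E)$.
\end{proof}

For an admissible space $\V$, a weight $\mu$ and $W\in C_c^\infty(\Omega)$, let
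\[
\mathcal D(\V,\mu,W)\coloneqq\Big\{\Big(\mu\rho,\int_\Omega W\rho\dx\Big):\ \rho=\rho[\V,\mu,0,\beta],\ \norm{\beta}_{L^\infty}\leq L\Big\}.
\]

\begin{lemma}[Realization by a Hamiltonian]\label{lem:realize}
Let $\V$ be admissible, and suppose that $\V(E^n)\to\V$ for some open sets $E^n\subset\Omega$. For every weight $\mu$, every $W\in C_c^\infty(\Omega)$ and every $\eta>0$, there is $H\in\Zer$ with $\haus(\mathcal G_H,\mathcal D(\V,\mu,W))<\eta$ in $L^2(\Omega)\times\R$.
\end{lemma}

\begin{proof}
We make three approximations in turn. Each changes the pair $(\mu\rho,\int W\rho)$ by less than $\eta/3$, uniformly in $\beta$. First, Lemma~\ref{lem:limits}(i) allows us to replace $\V$ by some $\V(E)$. Second, Lemmas~\ref{lem:stir} and~\ref{lem:limits}(i) allow us to replace $\V(E)$ by some $\mathcal I(j)$, and $\mu$ by a smooth weight $\tilde\mu$ that is constant near $\partial\Omega$. Third, Lemma~\ref{lem:limits}(ii) allows us to replace the solution by $\rho=\rho[H^1_0(\Omega),\tilde\mu,nj,\beta]$ with $n$ large.

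Set $v\coloneqq(nj-\nu\nabla\tilde\mu)/\tilde\mu$ and $V\coloneqq W/\tilde\mu$. The function $m=\tilde\mu\rho$ satisfies
\[
\nu\nabla m+m(v+\beta)=\tilde\mu(\nu\nabla\rho+\rho\beta)+n\rho j,\qquad Vm=W\rho.
\]
Hence $m=M[v+\beta]$, and the claim follows from~\eqref{eq:graphZ}.
\end{proof}

\section{Proof of Theorem~\ref{thm:graph}}\label{sec:proofgraph}

The core of the proof is the case of a polytope.

\begin{proposition}\label{prop:polytope}
Let $N\geq2$, let $m_1,\dots,m_N\in L^2_+(\Omega)$, and let $z_1,\dots,z_N\in\R$. Suppose that $d\geq3$, or that $d=2$ and $m_im_k=0$ a.e.\ for $i\neq k$. Then for every $\eta\in(0,\frac12]$ there is $H\in\Zer$ with
\[
\haus\big(\mathcal G_H,\conv\{(m_i,z_i)\}_{i=1}^N\big)\leq C\eta\qquad\text{in }L^2(\Omega)\times\R,
\]
where $C$ depends only on $N$, the $m_i$ and the $z_i$.
\end{proposition}

In the proof, $O(\eta)$ denotes a quantity whose norm is at most $C\eta$ for such a constant $C$. We choose, in this order, a network $\Gamma$, a drawing of it with thickness $\ell$, the speed $L$, the thickness $\tau$ of the insulation, and its weight $\varepsilon$.

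\subsection{The network}

By approximation with step functions, there are pairwise disjoint closed cubes $Q_1,\dots,Q_{n_0}\subset\Omega$ and numbers $m_{ki}\geq0$ such that
\begin{equation}\label{eq:cubes}
\Big\lVert m_i-\sum_km_{ki}\mathbf 1_{Q_k}\Big\rVert_{L^2}\leq\eta,\qquad
\mu_k\coloneqq\sum_im_{ki}>0,\qquad
\sum_k\int_{Q_k}G\dx\geq(1-\eta)\bar G.
\end{equation}
If $d=2$, the condition on the supports allows us to arrange that for each $k$ only one of the $m_{ki}$ is positive. Put $\pi_{ki}\coloneqq m_{ki}/\mu_k$.

The network $\Gamma$ has a ground vertex $O$, terminals $T_1,\dots,T_N$, and a vertex $C_k$ for each cube. Each edge $e$ is a copy of $[0,1]$, and carries a conductance $c_e$ and a control bound $P_e$ as follows.
\begin{center}
\begin{tabular}{llll}
edge&endpoints&$c_e$&$P_e$\\ \hline
drain&$O,\ T_i$&$\bar G$&$\eta$\\
feeder&$T_i,\ C_k$, whenever $\pi_{ki}>0$&$\bar G\pi_{ki}/\eta$&$\eta$\\
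pump&$T_i,\ T_{i+1}$, for $i<N$&$c_*\coloneqq2\bar G(1+n_0/\eta)$&$4N/\eta$
\end{tabular}
\end{center}
The network is connected, and it is planar if $d=2$. Let $H^1_0(\Gamma)$ be the space of continuous functions on $\Gamma$ that are $H^1$ on each edge and vanish at $O$. A \emph{network control} is a measurable function $\alpha$ on $\Gamma$ with $|\alpha|\leq P_e$ on each edge $e$. Define
\[
B_\alpha(r,\phi)\coloneqq\sum_ec_e\int_e(r'+\alpha r)\phi'\ds .
\]
Reversing an edge only changes the sign of $\alpha$ on it, so the orientation of the edges is immaterial. A \emph{source} is a linear functional $\gamma$ on $H^1_0(\Gamma)$ such that
\begin{equation}\label{eq:source}
\begin{aligned}
0\leq\gamma(\phi)&\leq\bar G&&\text{if }0\leq\phi\leq1,\\
\gamma(\phi)&\geq(1-\eta)\bar G&&\text{if }0\leq\phi\leq1\text{ and }\phi(C_k)=1\text{ for all }k.
\end{aligned}
\end{equation}
Every source satisfies $|\gamma(\phi)|\leq\bar G\norm{\phi}_{L^\infty}$.

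\begin{lemma}\label{lem:network}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each network control $\alpha$ and each $\gamma\in H^1_0(\Gamma)^*$, there is a unique $r=r[\alpha,\gamma]\in H^1_0(\Gamma)$ with $B_\alpha(r,\cdot)=\gamma$. It satisfies $\norm{r}_{H^1}\leq C_\Gamma\norm{\gamma}$, with $C_\Gamma$ independent of $\alpha$.
\item If $\gamma$ is a source, then $r\geq0$, and the numbers $t_i=r(T_i)$ satisfy
\[
\sum_it_i=1+O(\eta),\qquad r(C_k)=\sum_i\pi_{ki}t_i+O(\eta)\quad\text{for all }k.
\]
\item For each source $\gamma$ and each $\theta\in\Delta_N$, there is a network control $\alpha$ for which $t=\theta+O(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $\norm{\gamma}\leq1$ and that $r$ is a solution. Testing with $r/(1+|r|)$ bounds $\log(1+|r|)$ in $H^1_0(\Gamma)$, and hence bounds $r$ in $L^\infty$. Testing with $r$ then bounds $r$ in $H^1_0(\Gamma)$. We conclude by scaling and the Fredholm alternative, as in Lemma~\ref{lem:apriori}.

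(ii) Let $w=a\max(-r,0)$ with $a>0$. Since $\gamma$ is nonnegative, we have $B_\alpha(w,w/(1+w))\leq0$. As in (i), this bounds $\norm{w}_{L^\infty}$ independently of $a$. Therefore $r\geq0$.

On a drain or a feeder, let $A(s)=\int_0^s\alpha$, and let $h$ be the increasing function with $h(0)=0$, $h(1)=1$ and $h'$ proportional to $e^{A}$. Then
\[
\int_0^1(r'+\alpha r)h'\ds=\frac{e^{A(1)}r(1)-r(0)}{\int_0^1e^A\ds}=\kappa\,r(1)-\kappa'\,r(0),\qquad\kappa,\kappa'\in[e^{-\eta},e^\eta].
\]
Orient the drains away from $O$, and test with the function that equals $h$ on each drain and $1$ elsewhere. By~\eqref{eq:source}, we get $\sum_i\kappa_it_i\in[1-\eta,1]$, which gives the first estimate. Next orient the feeders towards $C_k$, and test with the function that equals $h$ on each feeder ending at $C_k$ and $0$ elsewhere. We get
\[
0\leq\sum_i\pi_{ki}\big(\kappa_{ki}\,r(C_k)-\kappa'_{ki}\,t_i\big)\leq\eta,
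\]
which gives the second estimate.

(iii) We prescribe the solution and then compute the control. Let $\phi_*\in H^1_0(\Gamma)$ be affine on the drains and equal to $1$ elsewhere. Put
\[
\sigma\coloneqq\gamma(\phi_*)/\bar G\in[1-\eta,1],\qquad t_i\coloneqq\sigma\big((1-\eta)\theta_i+\eta/N\big).
\]
Then $t=\theta+O(\eta)$, $\sum_it_i=\sigma$, and $\eta/(2N)\leq t_i\leq1$.

Let $\Gamma_*$ be the path formed by the pumps, and let $B^0(r,\phi)$ be the sum of $c_e\int_er'\phi'\ds$ over the drains and feeders. Define $r$ to be affine on each pump with $r(T_i)=t_i$. By the Lax--Milgram lemma, it extends to $r\in H^1_0(\Gamma)$ in such a way that
\[
\Lambda(\phi)\coloneqq\gamma(\phi)-B^0(r,\phi)
\]
vanishes whenever $\phi=0$ on $\Gamma_*$. Thus $\Lambda(\phi)$ depends only on $\phi|_{\Gamma_*}$. To evaluate it, extend $\phi|_{\Gamma_*}$ by setting $\phi(C_k)=\sum_i\pi_{ki}\phi(T_i)$ and interpolating affinely on the drains and feeders. This does not increase the maximum norm. The terms containing $r(C_k)$ then cancel, and
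\[
B^0(r,\phi)=\bar G\sum_it_i\phi(T_i)+\frac{\bar G}{\eta}\sum_{k,i}\pi_{ki}t_i\big(\phi(T_i)-\phi(C_k)\big).
\]
It follows that $|\Lambda(\phi)|\leq c_*\norm{\phi}_{L^\infty(\Gamma_*)}$. The constant $1$ on $\Gamma_*$ extends to $\phi_*$, so $\Lambda(1)=\gamma(\phi_*)-\bar G\sigma=0$. Subtracting a constant from $\phi|_{\Gamma_*}$ gives $|\Lambda(\phi)|\leq c_*\norm{\phi'}_{L^1(\Gamma_*)}$. Hence $\Lambda(\phi)=c_*\int_{\Gamma_*}q\phi'\ds$ for some function $q$ with $|q|\leq1$.

Set $\alpha=(q-r')/r$ on $\Gamma_*$ and $\alpha=0$ elsewhere. Then $B_\alpha(r,\cdot)=\gamma$. Since $|r'|\leq1$ and $r\geq\eta/(2N)$ on $\Gamma_*$, we have $|\alpha|\leq4N/\eta$, as required.
\end{proof}

By (i), there is a number $R_\Gamma$ such that $\norm{r[\alpha,\gamma]}_{L^\infty}\leq R_\Gamma$ for all network controls $\alpha$ and all sources $\gamma$.

\subsection{Embedding of the network}

\paragraph{The drawing.}
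We draw $\Gamma$ in $\Omega$, representing $C_k$ by the cube $Q_k$, the other vertices by points, and the edges by simple polygonal arcs. We add one more arc, the tail, from $O$ to a point outside $\overline\Omega$. The arcs are to meet one another and the vertices only at their endpoints.

For $d\geq3$ this is possible by general position, since $\Omega\setminus\bigcup_kQ_k$ is connected. For $d=2$, join the cubes by a tree in $\Omega$ and thicken the result, to obtain a polygonal disc in $\Omega$ that contains the cubes in its interior. Draw the planar graph $\Gamma$ in a model disc, with $O$ on the outer face and with the vertices $C_k$ thickened to squares. Transfer the drawing by a piecewise linear homeomorphism of the discs that maps the squares onto the $Q_k$. The tail is then drawn in the outer face.

Let $Y$ be the union of the cubes and the arcs. After a local modification, the arc of each edge $e$ contains in its interior a segment parallel to the $x_1$-axis, with midpoint $y_e$. Let $Y_\ell$ be the open $\ell$-neighbourhood of $Y$ in the maximum norm, and let $D=(-\ell,\ell)^{d-1}$. For small $\ell$, the set $Y_\ell$ coincides near $y_e$ with the tube $y_e+\R\times D$. We fix $\ell$ so small that the following holds for all $\delta_e\in(0,\ell)$. Removing from $Y_\ell$ the closures of the \emph{wires}
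\[
R_e\coloneqq y_e+(0,\delta_e)\times D
\]
leaves exactly one connected component $E_w$ for each vertex $w$, which we call a \emph{conductor}. We require the same of $Y_{2\ell}$, with $2D$ in place of $D$. We also require that all of $Y_{2\ell}$, except for the component belonging to $O$, has compact closure in $\Omega$. Let $\Pi\colon Y_{2\ell}\to\Gamma$ map each component to its vertex, and map each set $y_e+[0,\delta_e]\times2D$ onto the edge $e$, affinely in $x_1$.

\paragraph{The speed.}
Define
\begin{equation}\label{eq:wires}
\delta_e\coloneqq\frac{\nu P_e}{L},\qquad\mu_e\coloneqq\frac{c_e\delta_e}{\nu|D|},
\end{equation}
and fix $L$ so large that $\delta_e<\ell$ and $\mu_e(R_\Gamma+1)|\Omega|^{1/2}\leq\eta$ for every edge.

\paragraph{The insulation.}
For $\tau\in(0,\ell)$, set
\[
E_*\coloneqq\{x\in\Omega:\dist(x,Y_\ell)>\tau\},\qquad I\coloneqq\Omega\setminus(Y_\ell\cup E_*).
\]
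Since $\partial Y_\ell$ is a null set, $|I|\to0$ as $\tau\to0$. Let $C_S$ be the constant in the Sobolev inequality $\norm{\phi}_{L^2}\leq C_S\norm{\nabla\phi}_{L^{2d/(d+2)}}$ on $H^1_0(\Omega)$. We fix $\tau$ so small that $c_I\coloneqq C_S|I|^{1/d}$ satisfies
\begin{equation}\label{eq:tau}
Lc_I\leq\nu/2,\qquad2\nu^{-1}c_I^2\norm{G}_{L^2}\leq\eta.
\end{equation}

\paragraph{The space and the weight.}
Let $\V$ be the admissible space of all $\phi\in H^1_0(\Omega)$ such that $\nabla\phi=0$ a.e.\ in $E_*$ and in every conductor, and $\partial_2\phi=\dots=\partial_d\phi=0$ a.e.\ in every wire. Such a function is constant on each conductor. It vanishes on $E_O$, because $E_O$ contains an open set outside $\overline\Omega$. Hence $\phi=\widehat\phi\circ\Pi$ on $Y_\ell$ for a unique $\widehat\phi\in H^1_0(\Gamma)$.

The bounded map $\phi\mapsto\widehat\phi$ has the bounded right inverse
\[
\mathcal E\colon H^1_0(\Gamma)\to\V,\qquad\mathcal Er\coloneqq\chi\cdot(r\circ\Pi),
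\]
where $\chi$ is a smooth function that equals $1$ on $Y_\ell$ and vanishes at distance at least $\tau$ from $Y_\ell$.

For $\varepsilon>0$, define the weight $\mu$ to be $\mu_k$ on $Q_k$, $\mu_e$ on $R_e$, and $\varepsilon$ elsewhere. Finally, let $W\coloneqq\sum_iz_i\zeta_i$, where $\zeta_i\in C_c^\infty(E_{T_i})$ has integral $1$.

\begin{lemma}\label{lem:plates}
There are open sets $E^n\subset\Omega$ with $\V(E^n)\to\V$.
\end{lemma}

\begin{proof}
For $n\geq2$, let $Z_n\coloneqq\bigcup_{l=0}^{n-1}(l/n,\,l/n+n^{-2})$. Let $E^n$ be the part in $\Omega$ of the union of $E_*$, the conductors, and the plates $y_e+(\delta_eZ_n)\times D$. A function $\phi_n\in\V(E^n)$ is constant on each plate. Integration in $x_1$ shows that, in $L^2(R_e)$, it lies within $n^{-1}\delta_e\norm{\partial_1\phi_n}_{L^2}$ of a function of $x_1$ alone. Thus weak cluster points of bounded sequences belong to $\V$.

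Conversely, let $\phi\in\V$ and $r=\widehat\phi$. Let $r_n$ have the same vertex values as $r$, with $r_n'=(r'+a_{n,e})\mathbf 1_{(0,1)\setminus Z_n}$ on each edge $e$, for suitable constants $a_{n,e}$. Since $|Z_n|=1/n$, we have $a_{n,e}\to0$ and $r_n\to r$ in $H^1_0(\Gamma)$. The functions $\phi+\mathcal E(r_n-r)$ belong to $\V(E^n)$ and converge to $\phi$.
\end{proof}

\subsection{Reduction to the network}

For a control $\beta$, let $\alpha_\beta$ be the function on $\Gamma$ that is given on the edge $e$ by $\delta_e/\nu$ times the average of $\beta_1$ over the cross-sections of $R_e$. By~\eqref{eq:wires}, it is a network control. Every network control arises in this way from a control that vanishes outside the wires.

\begin{lemma}\label{lem:reduce}
For each control $\beta$ there is a source $\gamma_\beta$, depending only on $\beta|_I$, with the following property. For all sufficiently small $\varepsilon$ and all controls $\beta$, the functions $\rho=\rho[\V,\mu,0,\beta]$ and $r=r[\alpha_\beta,\gamma_\beta]$ satisfy
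\begin{equation}\label{eq:reduce}
\Big(\mu\rho,\int_\Omega W\rho\dx\Big)=\sum_ir(T_i)\,(m_i,z_i)+O(\eta)\qquad\text{in }L^2(\Omega)\times\R.
\end{equation}
\end{lemma}

\begin{proof}
Define $B_I(\rho,\phi)\coloneqq\int_I(\nu\nabla\rho+\rho\beta)\cdot\nabla\phi\dx$. The gradients of functions in $\V$ vanish outside $I$ and the wires. On the wires we change variables and use~\eqref{eq:wires}. The equation~\eqref{eq:rho} for $\rho$ then becomes
\begin{equation}\label{eq:split}
B_{\alpha_\beta}(\widehat\rho,\widehat\phi)+\varepsilon B_I(\rho,\phi)=\int_\Omega G\phi\dx\qquad\forall\phi\in\V.
\end{equation}

\emph{Players who enter in the insulation.} Let $\V_0\coloneqq\{\phi\in\V:\widehat\phi=0\}$. For $\phi\in\V_0$, the gradient vanishes a.e.\ outside $I$, so H\"older's inequality gives $\norm{\phi}_{L^2}\leq c_I\norm{\nabla\phi}_{L^2}$. By~\eqref{eq:tau},
\begin{equation}\label{eq:coercive}
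B_I(\phi,\phi)\geq\tfrac\nu2\norm{\nabla\phi}_{L^2}^2\qquad\forall\phi\in\V_0.
\end{equation}
Hence there is a unique $\psi\in\V_0$ with $B_I(\psi,\phi)=\int_\Omega G\phi\dx$ for all $\phi\in\V_0$. By~\eqref{eq:tau}, it satisfies $\norm{\psi}_{L^2}\leq\eta$. The formula
\[
\gamma_\beta(\widehat\phi)\coloneqq\int_\Omega G\phi\dx-B_I(\psi,\phi),\qquad\phi\in\V,
\]
defines a functional on $H^1_0(\Gamma)$ that depends only on $\beta|_I$, and not on $\varepsilon$.

We check that $\gamma_\beta$ is a source. Let $0\leq\widehat\phi\leq1$. By~\eqref{eq:coercive}, we can add an element of $\V_0$ to $\phi$ so that $B_I(\cdot,\phi)=0$ on $\V_0$. Then $\gamma_\beta(\widehat\phi)=\int_\Omega G\phi\dx$. Both $w=\min(\phi,0)$ and $w=\max(\phi-1,0)$ belong to $\V_0$ and satisfy $B_I(w,w)=B_I(w,\phi)=0$. So both vanish, and $0\leq\phi\leq1$. Since $\phi=\widehat\phi(C_k)$ on $Q_k$, the conditions~\eqref{eq:source} follow from~\eqref{eq:cubes}.

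\emph{The limit $\varepsilon\to0$.} Below, $C'$ denotes constants that may depend on the geometry and on $L$, but not on $\varepsilon$ or $\beta$. The function $\tilde\rho\coloneqq\rho-\psi/\varepsilon$ agrees with $\rho$ on $Y_\ell$. By~\eqref{eq:split},
\begin{equation}\label{eq:split2}
B_{\alpha_\beta}(\widehat\rho,\widehat\phi)+\varepsilon B_I(\tilde\rho,\phi)=\gamma_\beta(\widehat\phi)\qquad\forall\phi\in\V.
\end{equation}
In particular, $B_I(\tilde\rho,\cdot)=0$ on $\V_0$. Testing this with $\tilde\rho-\mathcal E\widehat\rho\in\V_0$ and using~\eqref{eq:coercive} gives $\norm{\tilde\rho}_{H^1}\leq C'\norm{\widehat\rho}_{H^1}$. Next we take $\phi$ in the range of $\mathcal E$ in~\eqref{eq:split2}. Lemma~\ref{lem:network}(i) gives
\[
\norm{\widehat\rho-r}_{H^1}\leq C'\varepsilon\norm{\widehat\rho}_{H^1}.
\]
Since $r$ is bounded uniformly in $\beta$, for all small $\varepsilon$ we have
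\[
\norm{\widehat\rho-r}_{L^\infty}\leq\eta,\qquad\varepsilon\norm{\tilde\rho}_{L^2}\leq\eta,
\]
uniformly in $\beta$.

\emph{The density and the cost.} Outside the cubes and the wires, $\mu\rho=\psi+\varepsilon\tilde\rho$, which has $L^2$-norm at most $2\eta$. On the wires, $|\mu\rho|\leq\mu_e(R_\Gamma+1)$, which contributes at most $\eta$ by the choice of $L$. On $Q_k$, Lemma~\ref{lem:network}(ii) gives
\[
\mu\rho=\mu_k\,\widehat\rho(C_k)=\sum_im_{ki}\,r(T_i)+\mu_k\,O(\eta).
\]
By~\eqref{eq:cubes}, we have $\norm{\sum_k\mu_k\mathbf 1_{Q_k}}_{L^2}\leq\sum_i\norm{m_i}_{L^2}+N$, and the first component of~\eqref{eq:reduce} follows. The second follows from $\int_\Omega W\rho\dx=\sum_iz_i\,\widehat\rho(T_i)$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition~\ref{prop:polytope}]
Fix $\varepsilon$ as in Lemma~\ref{lem:reduce}. By~\eqref{eq:reduce} and Lemma~\ref{lem:network}(ii), every point of $\mathcal D(\V,\mu,W)$ lies within $O(\eta)$ of the polytope $\conv\{(m_i,z_i)\}$.

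Conversely, let $\theta\in\Delta_N$. All controls that vanish on $I$ give the same source $\gamma_0$. Apply Lemma~\ref{lem:network}(iii) to $\gamma_0$ and $\theta$, and write the resulting network control as $\alpha_\beta$, with $\beta$ vanishing outside the wires. By~\eqref{eq:reduce}, the corresponding point of $\mathcal D(\V,\mu,W)$ lies within $O(\eta)$ of $\sum_i\theta_i(m_i,z_i)$.

Thus $\mathcal D(\V,\mu,W)$ is within Hausdorff distance $O(\eta)$ of the polytope. Lemmas~\ref{lem:plates} and~\ref{lem:realize} provide the required Hamiltonian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By compactness, $\mathcal K$ is approximated in Hausdorff distance by polytopes $\conv\{(m_i,z_i)\}_{i=1}^N$ with $m_i\in L^2_+(\Omega)$ and $N\geq2$. If $d=2$, we further replace $m_i$ by $Nm_i\mathbf 1_{A_i}$, where
\[
A_i\coloneqq\{x\in\Omega:\lfloor x_1/h\rfloor\equiv i\bmod N\}.
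\]
The sets $A_i$ are disjoint. As $h\to0$, these functions converge to $m_i$ weakly in $L^2(\Omega)$, and hence strongly in $\X$ by~\ref{H:dim}. In either case Proposition~\ref{prop:polytope} applies, and it gives the result for $\Zer$.

Replacing $|p|$ by $(\lambda^2+|p|^2)^{1/2}$ changes $H$ by at most $L\lambda$. By~\eqref{eq:reg} and the boundedness of $\dom J_H$, this moves $\mathcal G_H$ by an amount that tends to zero with $\lambda$. The result for $\Zreg$ follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:closure} and~\ref{thm:equilibria} and of the corollaries}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:closure}}

Mosco limits of convex functionals are convex and lower semicontinuous. If $J(m)<\infty$, then~\ref{M2} shows that $m$ is a limit of nonnegative functions. Thus (a) implies (b).

Assume (b). Choose a dense sequence in the epigraph of $J$, and let $\mathcal K_n$ be the convex hull of its first $n$ terms. By Theorem~\ref{thm:graph}, there is $H_n$ in the chosen class with $\haus(\mathcal G_{H_n},\mathcal K_n)<1/n$. Write $J_n=J_{H_n}$. Then
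\begin{equation}\label{eq:epi}
\text{every point of }\mathcal G_{H_n}\text{ lies within }1/n\text{ of the epigraph of }J.
\end{equation}
The epigraph is weakly closed, so~\eqref{eq:epi} implies~\ref{M1}. If $J(m)<\infty$, then the distance from $(m,J(m))$ to $\mathcal K_n$ tends to zero, and hence so does its distance to $\mathcal G_{H_n}$. This is~\ref{M2}. If $J(m)=\infty$, the constant sequence satisfies~\ref{M2}, by~\ref{M1}.\qed

\subsection{Proof of Theorem~\ref{thm:equilibria}}

We use the sequence just constructed. For $m'\in\dom J$, let $m_n'\to m'$ be as in~\ref{M2}. Proposition~\ref{prop:VI} gives
\begin{equation}\label{eq:VIn}
J_n(m_n)+\langle F[m_n],m_n-m_n'\rangle\leq J_n(m_n').
\end{equation}

(i) If $m_n\to m$, then~\ref{M1} and~\eqref{eq:VIn} give
\[
J(m)\leq\liminf_nJ_n(m_n)\leq\limsup_nJ_n(m_n)\leq J(m')+\langle F[m],m'-m\rangle.
\]
Hence $m$ solves~\eqref{eq:VI}. Taking $m'=m$ shows that $J_n(m_n)\to J(m)$. The convergence of $\int_\Omega Gu_n\dx$ follows from Proposition~\ref{prop:VI}(ii).

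(ii) This follows from~\eqref{eq:epi}, which gives $\dist(m_n,\dom J)\leq1/n$.

(iii) By~\ref{H:mono} and~\eqref{eq:VIn},
\begin{equation}\label{eq:strong}
J_n(m_n)+c_F\norm{m_n-m_n'}_\X^2\leq J_n(m_n')-\langle F[m_n'],m_n-m_n'\rangle.
\end{equation}
Since $J$ has a continuous affine minorant, \eqref{eq:epi} implies $J_n(m_n)\geq-C(1+\norm{m_n}_\X)$. So~\eqref{eq:strong} bounds $m_n$ and $J_n(m_n)$. Let $m_n\rightharpoonup m$ along a subsequence. Then $m\in\dom J$ by~\ref{M1}. Using~\eqref{eq:strong} with $m'=m$, together with~\ref{M1}, we find that $\norm{m_n-m_n'}_\X\to0$ along this subsequence. By (i), $m$ solves~\eqref{eq:VI}. The solution is unique by~\ref{H:mono}, so the whole sequence converges.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:response}]
By Proposition~\ref{prop:VI}, $S_H=(\mathrm{Id}+\partial J_H)^{-1}$ is the proximal map of $J_H$. We use Moreau's theorem~\cite[Corollaire~10.c]{Moreau}: a self-map of a Hilbert space is the proximal map of a proper convex lower semicontinuous functional if and only if it is nonexpansive and is a selection of the subdifferential of a convex function. A continuous selection is a gradient.

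Thus $S_H$ is nonexpansive, takes nonnegative values, and is the gradient of the convex function $g\mapsto\int_0^1\langle S_H(tg),g\rangle\,\mathrm dt$. By dominated convergence, these properties pass to pointwise limits.

Conversely, a map $S$ with these properties is the proximal map of some $J$. Its range is the domain of $\partial J$, which is dense in $\dom J$. Hence $\dom J\subset L^2_+(\Omega)$. Theorem~\ref{thm:equilibria}(iii), applied to each coupling $F[m]=m-g$, gives $S_{H_n}(g)\to S(g)$ for all $g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Choose distinct points $m_1,\dots,m_N\in\mathcal C$ that form an $\eta/4$-net of $\mathcal C$. Choose $r<\eta/4$ so that the closed balls $B_i$ of radius $r$ about the $m_i$ are disjoint. Let $\zeta\colon\R\to[0,1]$ be smooth, with $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. Set
\[
\Psi(m)\coloneqq\norm{m-m_1}_\X^2-A\sum_{i=2}^N\zeta\big(r^{-2}\norm{m-m_i}_\X^2\big),\qquad A>\max_i\norm{m_i-m_1}_\X^2.
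\]
Then $\Psi(m_i)<\inf_{\partial B_i}\Psi$ for every $i$. Since $\Psi'$ is Lipschitz continuous, $\mathcal F+\kappa\Psi$ is convex for some $\kappa>0$. Let $J$ equal $\mathcal F+\kappa\Psi$ on $\conv\{m_i\}_i$, and $+\infty$ elsewhere. Let $H_n$ and $J_n$ be as in the proof of Theorem~\ref{thm:closure}.

A solution $m$ of~\eqref{eq:VI} satisfies $\langle\Psi'(m),m_1-m\rangle\geq0$. Outside $B_2\cup\dots\cup B_N$ this forces $m=m_1$. So all solutions lie in $\bigcup_iB_i$. By Theorem~\ref{thm:equilibria}(i) and (ii), for large $n$ every element of $\mathcal S(H_n,F)$ lies within $\eta/2$ of $\mathcal C$.

Now fix $i$. By~\ref{M2} and Proposition~\ref{prop:VI}(i), for large $n$ the functional $J_n-\mathcal F$ attains a finite minimum over $B_i$ at some point $\bar m_n$, and
\[
\limsup_n\,(J_n-\mathcal F)(\bar m_n)\leq\kappa\Psi(m_i).
\]
By~\eqref{eq:epi}, the sequence $\bar m_n$ is precompact. By~\ref{M1}, each cluster point $\bar m$ satisfies $\Psi(\bar m)\leq\Psi(m_i)$, and so lies in the interior of $B_i$. Hence $\bar m_n$ is a local minimizer of $J_n-\mathcal F$ for large $n$. Since $J_n$ is convex, $\mathcal F'(\bar m_n)\in\partial J_n(\bar m_n)$, which means that $\bar m_n\in\mathcal S(H_n,F)$. Thus every point of $\mathcal C$ lies within $\eta/2$ of $\mathcal S(H_n,F)$ for large $n$.
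\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:afriat}]
Let $m_{i,n}\in\mathcal S(H_n,F)$ converge to $m_i$. Sum the inequalities~\eqref{eq:VI} for $J_{H_n}$ around a cycle. The values of $J_{H_n}$ cancel, and~\eqref{eq:cycle} follows in the limit.

For the converse, choose $\kappa>0$ so small that the lengths
\[
w_{ik}\coloneqq\langle F[m_i],m_k-m_i\rangle-2\kappa,\qquad i\neq k,
\]
have a nonnegative sum around every cycle. Let $z_i$ be the least length of a path that starts at $i$, where the empty path is allowed. Then $z_i\leq w_{ik}+z_k$. By continuity of $F$, for all small $r>0$ the map $F$ is bounded on the closed ball $B_i$ of radius $r$ about $m_i$, and
\begin{equation}\label{eq:margin}
z_k-z_i+\langle F[m],m_k-m_i\rangle\geq\kappa\qquad\forall m\in B_i,\ k\neq i.
\end{equation}
Let $H$ be given by Theorem~\ref{thm:graph} for $\mathcal K=\conv\{(m_k,z_k)\}_k$ and some $\eta>0$. Let $m\in B_i$ and $m'\in\mathcal R(m)$. The point $(m',J_H(m'))$ lies within $\eta$ of $\sum_k\theta_k(m_k,z_k)$ for some $\theta\in\Delta_N$. Compare it with a point of $\mathcal G_H$ that lies within $\eta$ of $(m_i,z_i)$. The minimality of $m'$ and~\eqref{eq:margin} give $\kappa(1-\theta_i)\leq C\eta$, with $C$ independent of $\eta$ and $m$. Hence $m'\in B_i$ if $\eta$ is small. By Proposition~\ref{prop:VI}(iii), every $B_i$ meets $\mathcal S(H,F)$. Letting $r\to0$ completes the proof.
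\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Limits that are not partial differential inclusions of the form~\eqref{eq:mfg}}

In these examples $d\geq3$ and $\X=L^2(\Omega)$. In each of them, Theorem~\ref{thm:equilibria} gives classical MFG systems, with the original $\nu$ and $G$, whose densities converge to the solution of~\eqref{eq:VI} for every coupling that satisfies~\ref{H:mono}.

\begin{example}[Optimal transport and hard congestion]
Let $m_0$ be a probability measure on $\overline\Omega$. Let $J(m)$ be the squared quadratic Wasserstein distance from $m_0$ to $m$ if $m$ is a probability density, and $+\infty$ otherwise. Then~\eqref{eq:VI} describes Cournot--Nash equilibria of the type studied in~\cite{BlC}. If $|\Omega|\geq1$, we may also set $J(m)=+\infty$ unless $m\leq1$ a.e., which imposes a hard congestion constraint.
\end{example}

\begin{example}[Action at a distance]
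Suppose that $\Omega=-\Omega$. Let $J$ be zero on the nonnegative even functions, and $+\infty$ elsewhere. Then
\[
S_{H_n}(g)\to\max\Big(0,\frac{g(x)+g(-x)}2\Big)\qquad\text{in }L^2(\Omega),\text{ for every }g\in L^2(\Omega).
\]
In the limit, a reward offered near $x$ attracts as many players to $-x$ as to $x$, and none to the region in between. Yet the coupling and every $H_n$ are local.
\end{example}

\subsection{Bounded Lipschitz constants}

The loss of locality requires unbounded drifts. Under a common Lipschitz bound, the argument of~\cite[Theorem~4.1]{OS25} still yields a PDI, even without uniform convergence of the Hamiltonians.

\begin{proposition}
Let $d\geq1$, and let $H_n\in\Ham$ have $L_{H_n}$ and $\norm{H_n(\cdot,0)}_{L^\infty}$ bounded. Let $F$ be a coupling, and let $(u_n,m_n)$ be corresponding weak solutions. Then, along a subsequence, $u_n\to u$ and $m_n\rightharpoonup m$ in $H^1_0(\Omega)$. The pair $(u,m)$ is a weak solution of~\eqref{eq:mfg} for a Hamiltonian that is measurable in $x$, and convex and Lipschitz in $p$.
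\end{proposition}

\begin{proof}
By a diagonal argument, we may assume that $H_n(\cdot,p)\rightharpoonup^*H(\cdot,p)$ in $L^\infty(\Omega)$ for every $p$, where $H$ is measurable in $x$, and convex and Lipschitz in $p$. Write $m_n=M[b_n]$ with $b_n\in D_pH_n[u_n]$. Along a subsequence, $b_n\rightharpoonup^*b$, and $m_n\rightharpoonup m=M[b]$ in $H^1_0(\Omega)$. Then $F[m_n]\to F[m]$ in $L^2(\Omega)$.

We have $H_n(x,\nabla u_n)=H_n(x,0)+\tilde b_n\cdot\nabla u_n$ with $\tilde b_n$ uniformly bounded. So $u_n$ is bounded in $H^1_0(\Omega)$, and $\Delta u_n$ is bounded in $L^2(\Omega)$. A subsequence therefore converges strongly in $H^1_0(\Omega)$ to some $u$. Approximating $\nabla u$ by simple functions shows that $H_n(x,\nabla u_n)\rightharpoonup H(x,\nabla u)$ in $L^2(\Omega)$. We can thus pass to the limit in~\eqref{eq:hjb}, and in the inequality
\[
H_n(x,p)\geq H_n(x,\nabla u_n)+b_n\cdot(p-\nabla u_n)
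\]
for each rational $p$. The latter gives $b\in D_pH[u]$.
\end{proof}

\subsection{Failure of the closure theorem in one dimension}

On an interval, the two sides of a point communicate through only two numbers, the density and the flux. This constraint survives in the limit.

\begin{proposition}
Let $\Omega=(0,1)$ and $\X=L^2(\Omega)$. Let $a_1,\dots,a_4$ be the characteristic functions of four disjoint nondegenerate intervals in $(0,\frac12)$, and let $\tilde a_i(x)=a_i(1-x)$. Let $J$ be zero on $\conv\{a_i+\tilde a_i\}_{i=1}^4$, and $+\infty$ elsewhere. Then $J$ is not the Mosco limit of any sequence $J_{H_n}$ with $H_n\in\Ham$.
\end{proposition}

\begin{proof}
Suppose that it is. By~\ref{M2}, there are pairs $(m_{i,n},q_{i,n})\in\mathcal P_{H_n}$ such that $m_{i,n}\to a_i+\tilde a_i$ and the costs~\eqref{eq:localcost} tend to zero. The flux $\nu m_{i,n}'+q_{i,n}$ has derivative $-G$, so it is continuous. The values of the density and the flux at $x=\frac12$ define four points of $\R^2$. By Radon's theorem, there are $\theta^n,\tilde\theta^n\in\Delta_4$ with disjoint supports that give the same convex combination of these points.

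Form a pair by using the $\theta^n$-combination of the $(m_{i,n},q_{i,n})$ on $(0,\frac12)$ and the $\tilde\theta^n$-combination on $(\frac12,1)$. Form a second pair with the roles exchanged. The densities and the fluxes match at $\frac12$, so both pairs belong to $\mathcal P_{H_n}$. Since the cost is local and convex, the sum of their costs is bounded above as $n\to\infty$.

Along a subsequence, $\theta^n\to\theta$ and $\tilde\theta^n\to\tilde\theta$, with $\sum_i|\theta_i-\tilde\theta_i|=2$. The two densities then converge to $\sum_i(\theta_ia_i+\tilde\theta_i\tilde a_i)$ and $\sum_i(\tilde\theta_ia_i+\theta_i\tilde a_i)$. Neither of these belongs to $\dom J$. By~\ref{M1}, both costs tend to $+\infty$, which is a contradiction.
\end{proof}

\end{document}
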